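\documentclass[journal]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{assume}{Assumption}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\half}{\tfrac12}

\begin{document}

\title{The Closed-Loop Loss of Split-Horizon Control with Binary Inputs and Few Long-Term Balances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A split-horizon controller keeps binary inputs exact for $T_1$ steps, relaxes them over the rest of a horizon $T$, applies the first $T_C\le T_1$ inputs of an optimal solution, and repeats. We study its excess cost for linear systems whose binary inputs drive only $d$ unconstrained balances, which are priced by a Lipschitz, convex, piecewise affine terminal cost. For this class, the error of a single solve is bounded independently of $T$. We show that the closed-loop loss is not. For fixed $d\ge2$ and bounded $T_1/T_C$, its worst case grows as $(T/T_1)^{(d-1)/(d+1)}$, with upper and lower bounds that match up to polylogarithmic factors. For $d=1$ and bounded $T_1/T_C$, the loss is at most polylogarithmic. With logarithmically many balances, it can be linear in $T/T_1$. The lower bounds use a single reservoir with time-varying data. They hold although the second stage is the convex envelope of the true value function, so no tighter convex relaxation is available.
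\end{abstract}

\section{Introduction}

\IEEEPARstart{M}{any} energy systems are switched hourly but are held to account over a season or a year. Emission allowances, fuel contracts and water quotas are examples of quantities that accumulate over thousands of decisions and are settled at the end. Modeling every on/off decision exactly over such a period is expensive. A common compromise treats the near future exactly, relaxes the distant future, and solves again as time advances.

Flamm, Eichler, Warrington and Lygeros \cite{Flamm2018}, \cite{Flamm2019} developed this split-horizon approach together with a dual dynamic programming (DDP) algorithm for the resulting two-stage problem. Theorems 2 and 3 of \cite{Flamm2019} bound the error of one solve by a sum of per-step relaxation errors, which in general grows linearly with the horizon. The shrinking-horizon simulations in \cite{Flamm2019} perform far better than this bound. Its authors attribute part of the difference to re-solving, and they ask how the bounds change in closed loop. They also name integer relaxations as a class for which tighter bounds may hold.

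We answer this question for problems whose binary inputs are coupled only through $d$ accumulated balances. A relaxed tail is particularly well justified here. By estimates of Shapley--Folkman type \cite{Aubin1976}, \cite{Bertsekas1983}, its total error is at most $d\delta$ for any horizon, where $\delta$ bounds the effect of one binary input on the terminal cost. Adding this error over $N$ solves bounds the closed-loop loss by $Nd\delta$. Such accumulation is familiar from approximate dynamic programming \cite{Singh1994}, where the error in the value function is arbitrary. It leaves open whether an error that comes only from convexification can accumulate at all.

In production planning, the same controller is called relax-and-fix. The closest lower bound we know is due to Absi and van den Heuvel \cite{Absi2019}, who show that its worst-case ratio is unbounded for lot-sizing. There, setup variables enter constraints in every period, so the horizon-independent estimate above does not apply. Glomb, Liers and R\"osel \cite{Glomb2022} obtain guarantees by modifying the rolling-horizon scheme. Nurkanovi\'c \cite{Nurkanovic2026} bounds the gap in optimal value caused by relaxing the tail in mixed-integer predictive control. For the class studied here, we know of no earlier closed-loop upper bound that is sublinear in $N$, and no lower bound that grows with $N$.

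We show that the correct exponent is $(d-1)/(d+1)$ when $d$ is fixed, each problem is solved exactly, and the exact horizon is at most a fixed multiple of the control horizon. Theorem~\ref{thm:upper} gives the upper bound. Theorem~\ref{thm:lower} matches it for every $d\ge2$, up to polylogarithmic factors. Two balances thus suffice for a loss of about $N^{1/3}$, on a problem where rounding one linear program (LP) loses only a constant. Theorem~\ref{thm:linear} shows that linear growth is possible when $d$ is logarithmic in $N$. In our examples, the controller always plans to empty a reservoir at the next opportunity, and postpones doing so until the horizon ends. This resembles the procrastination studied in \cite{Kleinberg2014}, although our planner does not discount the future.

The upper bound counts hyperplanes in the space of dual prices. It uses the barycentric spanners of Awerbuch and Kleinberg \cite{Awerbuch2004} and Dudley's method of discretizing a point together with a normal \cite{Dudley1974}. For $d=2$, the count has the same exponent as the minimal distance problem for points and lines \cite{Cohen2025}, \cite{Pohoata2026}. Our hypotheses differ, and we do not use those results. The lower bound is built recursively from rescaled copies of a configuration, a device also used for that problem in \cite{Logunov2025}.

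Section II defines the problem and the controller. Section III proves the upper bound, and Section IV constructs the reservoir systems that attain it. Section V discusses what remains open. Throughout, $\|\cdot\|$ is the Euclidean norm and $\log$ has base two. The letter $C$ denotes positive constants that depend only on $d$ and may change from line to line.

\section{Split-Horizon Problem and Controller}

\subsection{Problem Formulation}

Consider a system with a constrained state $x_t$, a vector of balances $s_t\in\R^d$, continuous inputs $v_t$, and binary inputs $z_t$. Given $(x_0,s_0)$, the problem is
\begin{subequations}\label{eq:problem}
\begin{align}
\min\quad&\sum_{t=0}^{T-1}\big(g_t(x_t,v_t)+e_t^\top z_t\big)+\Phi(s_T)\\
\text{s.t.}\quad&x_{t+1}=A_tx_t+B_tv_t,\quad (x_t,v_t)\in\mathcal Z_t,\\
&s_{t+1}=s_t+F_tv_t+H_tz_t,\\
&z_t\in\{0,1\}^{m_t},\qquad t=0,\ldots,T-1.
\end{align}
\end{subequations}

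\begin{assume}\label{as:main}
Problem \eqref{eq:problem} is feasible, each $g_t$ is linear, and each $\mathcal Z_t$ is a polytope. For some $\Theta,\delta>0$, the function $\Phi:\R^d\to\R$ is convex, piecewise affine and $\Theta$-Lipschitz, and every column of every $H_t$ has norm at most $\delta/\Theta$.
\end{assume}

The dimensions of $x_t$, $v_t$ and $z_t$ are unrestricted, as are the sizes of the other data. The structural restriction is that binary inputs affect no state other than $s_t$, and that $s_t$ matters only through $\Phi$.

We number all scalar binary inputs by a single index $j$, and write $b_j$ for the column and $e_j$ for the cost of input $j$. We use the following standard fact about basic solutions of LPs.

\emph{Vertex reduction.} Values $z_j\in[0,1]$ on any set of these inputs can be replaced by values in $[0,1]$ of which at most $d$ are fractional, without changing $\sum z_jb_j$ or increasing $\sum z_je_j$.

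\subsection{Two-Stage Approximation}

Let $G_t(x,s)$ be the optimal cost of \eqref{eq:problem} from time $t$ onward. Let $\tilde G_t(x,s)$ be the same cost with the binary inputs relaxed to $[0,1]$. The next lemma is classical in substance \cite{Aubin1976}, \cite{Bertsekas1983}.

\begin{lemma}\label{lem:open}
Under Assumption~\ref{as:main}, $\tilde G_t$ is the largest convex function below $G_t$, and $G_t\le\tilde G_t+d\delta$.
\end{lemma}

\begin{proof}
Both functions are finite at the same states, and $\tilde G_t$ is convex and below $G_t$. Let $(v,z)$ be optimal for $\tilde G_t(x,s)$, and let $z'$ be a random binary vector with mean $z$. From the state $(x,s+\sum_j(z_j-z'_j)b_j)$, the inputs $(v,z')$ reach the same $s_T$. The mean initial state is $(x,s)$ and the mean cost is $\tilde G_t(x,s)$. By Jensen's inequality, every convex function below $G_t$ is therefore below $\tilde G_t$.

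For the second claim, apply vertex reduction to $z$. Round each fractional entry in a direction that does not increase $e_jz_j$. Each rounding adds at most $\delta$ to $\Phi$.
\end{proof}

Thus an exact first stage with terminal cost $\tilde G_{T_1}$, followed by an optimal continuation, loses at most $d\delta$. This is the quantity bounded in Theorem 3 of \cite{Flamm2019}.

\subsection{Shrinking-Horizon Controller}

Fix an exact horizon $T_1$ and a control horizon $T_C\le T_1$, and put
\[
N=\lceil T/T_C\rceil,\qquad w=\lceil T_1/T_C\rceil .
\]
Iteration $i=0,\ldots,N-1$ starts at time $\tau=iT_C$ and has two steps.
\begin{enumerate}
\item Solve the remainder of \eqref{eq:problem} from the current state to global optimality, keeping $z_t$ binary for $t<\tau+T_1$ and relaxing it afterwards.
\item Apply the resulting inputs for $t<\tau+T_C$.
\end{enumerate}
Step 1 can be carried out by the DDP algorithm of \cite{Flamm2019}. We call the inputs kept binary in this step the \emph{window} of the iteration. The constraints on $(x_t,v_t)$ are never relaxed, so every iteration is feasible. The \emph{loss} of a run is the total cost of the applied inputs minus $G_0(x_0,s_0)$.

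\section{Error Bound on the Closed Loop}

We first show that whenever the LP bound rises, some binary input has a break-even hyperplane with nearly optimal prices on both sides. We then count how often this can happen. By rescaling $s_t$ and the costs, we take $\Theta=\delta=1$ in all proofs of this section.

\subsection{Dual Description of a Run}

Write $\Phi(s)=\max_{\lambda\in\Lambda}(\lambda^\top s-\Phi^*(\lambda))$. Here $\Lambda$ is a polytope in the unit ball, and the conjugate $\Phi^*$ is convex and continuous on $\Lambda$.

Fix a run. To define $L_i(\lambda)$, replace $\Phi(s_T)$ in \eqref{eq:problem} by $\lambda^\top s_T-\Phi^*(\lambda)$ and freeze the inputs applied before iteration $i$. Then minimize the total cost over the other inputs, with the binary ones relaxed. With $\psi_j(\lambda)=e_j+b_j^\top\lambda$, this gives
\begin{equation}\label{eq:dual}
L_i(\lambda)=\Gamma_i(\lambda)+\sum_{j\text{ not frozen}}\min\{0,\psi_j(\lambda)\},
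\end{equation}
where $\Gamma_i$ is concave and continuous on $\Lambda$. For $i\ge N$, all inputs are frozen. Freezing more inputs cannot lower the minimum, so $L_i\le L_{i+1}$.

By the minimax theorem, $\ell_i=\max_\Lambda L_i$ is the cost already incurred plus the relaxed cost-to-go. In particular, the loss is at most $\ell_N-\ell_0$. Put $\rho_i=\ell_{i+1}-\ell_i\ge0$.

\begin{lemma}\label{lem:room}
If $0<r\le\rho_i/(2d)$, then there are an input $j$ in the window of iteration $i$ and points $\mu^+,\mu^-\in\Lambda$ such that
\[
\psi_j(\mu^\pm)=\pm r,\qquad L_{i+w}(\mu^\pm)\ge2\ell_i-\ell_{i+w}.
\]
\end{lemma}

\begin{proof}
Write $\rho=\rho_i$ and $\Delta=\ell_{i+w}-\ell_i\ge\rho$. Define $L(\lambda;z)$ like $L_i(\lambda)$, but with the window also frozen at the values $z$, which may be fractional. This function is concave in $\lambda$, affine in $z$, and at least $L_i(\lambda)$.

The plan found in iteration $i$ is feasible for the LP defining $\ell_{i+1}$. Since that plan is optimal among those with a binary window,
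\begin{equation}\label{eq:binary}
\max_{\lambda\in\Lambda}L(\lambda;z)\ge\ell_i+\rho\quad\text{for every binary }z.
\end{equation}

Let $z^0$ be the window part of an optimal solution of the LP defining $\ell_i$, so that $L(\cdot\,;z^0)\le\ell_i$. Let $z^1$ be the values that the run eventually applies to the window. All of them are applied before iteration $i+w$, so
\[
L(\cdot\,;z^1)\le L_{i+w}\le\ell_i+\Delta.
\]
The convex set $K=\{\lambda\in\Lambda:L(\lambda;z^1)\ge\ell_i-\Delta\}$ contains a maximizer $\lambda^*$ of $L_i$. It suffices to find $j$ in the window such that $\psi_j$ takes both values $\pm\rho/(2d)$ on $K$.

Suppose there is none. Then for each $j$ in the window, either $\psi_j<\rho/(2d)$ on $K$, or $\psi_j>-\rho/(2d)$ on $K$. Put $\theta=\rho/(2\Delta)$ and apply vertex reduction to $(1-\theta)z^0+\theta z^1$. This does not increase $L$ at any $\lambda$. Round each remaining fractional entry up in the first case and down in the second. The resulting binary $z$ satisfies
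\begin{equation}\label{eq:rounded}
L(\lambda;z)<\ell_i+\theta\big(L(\lambda;z^1)-\ell_i\big)+\rho/2
\end{equation}
for $\lambda\in K$. Hence $L(\cdot\,;z)<\ell_i+\rho$ on $K$.

If $\lambda\in\Lambda\setminus K$, the segment from $\lambda^*$ to $\lambda$ contains a point $\lambda'$ with $L(\lambda';z^1)=\ell_i-\Delta$. By \eqref{eq:rounded}, $L(\lambda';z)<\ell_i\le L(\lambda^*;z)$. Concavity then gives $L(\lambda;z)<\ell_i$. This contradicts \eqref{eq:binary}.
\end{proof}

\subsection{Counting Break-Even Hyperplanes}

For $0<r\le1$, put $D=2(d+1)$ and $h=(d+1)\log(2/r)$. The next lemma is an online form of the determinant argument in \cite{Awerbuch2004}.

\begin{lemma}\label{lem:mark}
In any finite sequence of points in the unit ball of $\R^d$, one can mark at most $h$ terms so that the following holds. For every term $p$ and every $1$-Lipschitz affine function $\psi$ with a zero in the unit ball, either $|\psi(p)|\le Dr$, or $|\psi(p)|\le D|\psi(q)|$ for some marked $q$ no later than $p$.
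\end{lemma}

\begin{proof}
Maintain a basis of $\R^{d+1}$, starting from $r$ times the standard basis. When $p$ arrives, expand $(p,1)$ in this basis. If a coefficient exceeds $2$ in absolute value, mark $p$ and replace the corresponding basis vector by $(p,1)$.

Each replacement more than doubles the absolute determinant, which starts at $r^{d+1}$ and never exceeds $2^{(d+1)/2}$. So at most $h$ terms are marked.

View $\psi$ as a linear functional on $\R^{d+1}$. Its absolute value on each initial basis vector is at most $r$. Once $p$ has been processed, the absolute coefficients of $(p,1)$ sum to at most $D$, which gives the claim.
\end{proof}

Define the \emph{crossing} $\chi(\psi;p,p')$ as $\min\{|\psi(p)|,|\psi(p')|\}$ if $\psi(p)$ and $\psi(p')$ have opposite signs, and as zero otherwise.

\begin{lemma}\label{lem:count}
For $a=1,\ldots,k$, let $\psi_a$ be a $1$-Lipschitz affine function, and let $\mu_a^\pm$ be points of the unit ball with $\psi_a(\mu_a^\pm)=\pm r$. Let $\sigma_a\ge0$ satisfy $\sum_a\sigma_a\le Akr$, where $A\ge1$. Suppose that
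\begin{equation}\label{eq:cross}
\sum_{c>a'}\chi(\psi_c;p,p')\le\sigma_a+\cdots+\sigma_{a'}
\end{equation}
whenever $a\le a'$, $p\in\{\mu_a^\pm\}$ and $p'\in\{\mu_{a'}^\pm\}$. Then
\[
k\,r^{(d+1)/2}\le C A^{d+2}\log^{3d+7}(2k/r).
\]
\end{lemma}

\begin{proof}
We say that $\mu_a^\pm$ have index $a$, and we order points by index.

\emph{Step 1: Most hyperplanes nearly support the earlier points.} Over the points of index less than $c$, take the largest positive part and the largest negative part of $\psi_c$. Let $Y_c$ be the smaller of the two, with $Y_1=0$.

Bisect $\{1,\ldots,k\}$ repeatedly to obtain a binary tree of intervals with at most $\log(4k)$ levels. For a leaf $I$, let $S_I$ consist of its two points. For any other interval $I$, let $S_I$ consist of the points marked when Lemma~\ref{lem:mark} is applied to the points of $I$. In both cases $|S_I|\le h$.

Join every point of $S_I$ by an edge to every point of $S_J$, where $J$ is the parent of $I$. The root counts as its own parent. Let $Z_c$ be the sum of the crossings of $\psi_c$ over all edges whose endpoints both have index less than $c$. By \eqref{eq:cross}, an edge with parent interval $J$ contributes at most $\sum_{a\in J}\sigma_a$ to $\sum_cZ_c$. Therefore
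\begin{equation}\label{eq:Z}
\sum_cZ_c\le3h^2\log(4k)\,Akr .
\end{equation}

We claim that $Y_c\le D(r+Z_c)$. Suppose $Y_c>Dr$, and choose points $p,p'$ of index less than $c$ with $\psi_c(p)\ge Y_c$ and $\psi_c(p')\le-Y_c$. By Lemma~\ref{lem:mark}, each interval $I$ containing the index of $p$ has a point of $S_I$, no later than $p$, at which $|\psi_c|\ge Y_c/D$. The same holds for $p'$. These points form a walk along edges from $p$ up to the root and down to $p'$. The sign of $\psi_c$ changes along one of these edges, so $Z_c\ge Y_c/D$. This proves the claim.

Put $B=9Dh^2A\log(4k)$. By \eqref{eq:Z} and Markov's inequality applied to $Z_c+\sigma_c$, at least $k/2$ indices satisfy $Y_c\le Br$ and $\sigma_c\le Br$. Keep only these indices. Negating $\psi_c$ and exchanging $\mu_c^\pm$ preserves the hypotheses, so we may assume that every kept $c$ satisfies
\begin{equation}\label{eq:side}
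\psi_c(\mu_a^\pm)\le Br\qquad(a\le c).
\end{equation}

\emph{Step 2: Division into classes.} Let $\bar\mu_a=(\mu_a^++\mu_a^-)/2$, which is a zero of $\psi_a$. Let $n_a=\nabla\psi_a/\|\nabla\psi_a\|$. Fix a $\sqrt r$-net of the ball of radius $2$ with at most $Cr^{-d/2}$ points. Following \cite{Dudley1974}, assign to $a$ a net point
\[
\zeta=\bar\mu_a+n_a+\epsilon_a,\qquad\|\epsilon_a\|\le\sqrt r .
\]
Place two kept indices in the same class if they have the same $\zeta$ and the same value of $\lfloor n_a^\top\epsilon_a/r\rfloor$. There are at most $Cr^{-(d+1)/2}$ classes.

For $a$ and $c$ in one class,
\begin{align*}
n_c^\top(\bar\mu_a-\bar\mu_c)&\ge n_c^\top(\zeta-\bar\mu_c)-\|\zeta-\bar\mu_a\|\\
&\ge n_c^\top\epsilon_c-n_a^\top\epsilon_a-\half\|\epsilon_a\|^2\ge-2r .
\end{align*}
Hence $\psi_c(\mu_a^+)+\psi_c(\mu_a^-)\ge-4r$. Together with \eqref{eq:side}, this gives
\begin{equation}\label{eq:box}
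|\psi_c(\mu_a^\pm)|\le2Br\quad\text{for }a\le c\text{ in one class}.
\end{equation}

\emph{Step 3: Each class is small.} Apply Lemma~\ref{lem:mark} to the points of one class. Deleting the at most $h$ members that own a marked point splits the class into at most $h+1$ blocks of consecutive members.

A marked point that precedes a point of a block precedes the whole block. By \eqref{eq:box} and Lemma~\ref{lem:mark}, every function of a block is thus bounded in absolute value by $2DBr$ on all points of that block.

Affine functions restricted to these points form a space of dimension at most $d+1$. In the maximum norm, its ball of radius $2DBr$ is covered by $(1+16DB)^{d+1}$ balls of radius $r/4$. If $\psi_a$ and $\psi_c$ lie in one such ball, then $\chi(\psi_c;\mu_a^+,\mu_a^-)\ge r/2$. Apply \eqref{eq:cross} with $a=a'$ equal to the first index in the ball. It follows that the ball contains at most $1+2\sigma_a/r\le1+2B$ members.

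Each class therefore has at most $ChB^{d+2}$ members. Multiplying by the number of classes bounds $k/2$ and proves the lemma.
\end{proof}

\subsection{Bound on the Loss}

\begin{theorem}\label{thm:upper}
If Assumption~\ref{as:main} holds and $T_C\le T_1$, then every run of the controller has loss at most
\[
C\,\delta\,w^4\,N^{\frac{d-1}{d+1}}\log^{14}(2N).
\]
\end{theorem}

\begin{proof}
Let $U=\ell_N-\ell_0=\sum_i\rho_i$. We may assume $U\ge4d$. Since $\Lambda$ lies in the unit ball, Lemma~\ref{lem:room} implies $\rho_i\le2d$.

The increments with $\rho_i\le2d/N$ sum to at most $U/2$. Group the others by the residue of $i$ modulo $w$ and by the power of two $r$ with $2dr\le\rho_i<4dr$. Then $1/(2N)<r\le1$, so there are at most $w\log(4N)$ groups. One group $i_1<\cdots<i_k$ therefore satisfies
\begin{equation}\label{eq:group}
U\le8dw\log(4N)\,kr .
\end{equation}

Let $\psi_a$ and $\mu_a^\pm$ be supplied by Lemma~\ref{lem:room} for iteration $i_a$. The windows of these iterations are disjoint, so the functions belong to distinct inputs. Set $i_{k+1}=i_k+w$ and $\sigma_a=4(\ell_{i_{a+1}}-\ell_{i_a})$. Then $\sum_a\sigma_a\le4U\le Akr$ with $A=32dw\log(4N)$.

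To verify \eqref{eq:cross}, take $a\le a'$ and $p,p'$ as stated there, and put $n=i_{a'}+w$. By Lemma~\ref{lem:room} and monotonicity, $L_n(p)$ and $L_n(p')$ are at least $2\ell_{i_a}-\ell_n$. Hence
\[
L_n\big(\tfrac{p+p'}2\big)-\half L_n(p)-\half L_n(p')\le2(\ell_n-\ell_{i_a}).
\]
Each term of \eqref{eq:dual} is concave and contributes a nonnegative amount to the left side. For $c>a'$, the term $\min\{0,\psi_c\}$ is present in $L_n$ and contributes exactly $\half\chi(\psi_c;p,p')$. Since $n\le i_{a'+1}$, inequality \eqref{eq:cross} follows.

Lemma~\ref{lem:count} now gives $kr^{(d+1)/2}\le Cw^{d+2}\log^{4d+9}(2N)$. As $k\le N$ and $d\ge1$,
\[
kr=k^{\frac{d-1}{d+1}}\big(kr^{\frac{d+1}2}\big)^{\frac2{d+1}}\le CN^{\frac{d-1}{d+1}}w^3\log^{13}(2N).
\]
Substituting into \eqref{eq:group} completes the proof.
\end{proof}

\section{Reservoir Systems Attaining the Bound}

\subsection{Chains}

The data of our examples come from the following geometric object. Let $m=d-1\ge1$. For a finite sequence of \emph{elements} $(y_t,\beta_t,a_t)\in\R^m\times\R^m\times\R$, define
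\begin{align*}
E_{ut}&=\half\|y_u-\beta_t\|^2-\half\|y_t-\beta_t\|^2,\\
\omega_t&=\half\|y_t-\beta_t\|^2-\half\|y_{t+1}-\beta_t\|^2 .
\end{align*}
The sequence is a \emph{chain} if
\begin{equation}\label{eq:chain}
a_u-a_t\le E_{ut}\le\omega_u+\cdots+\omega_{t-1}\qquad(u<t).
\end{equation}
We call $a_t$ the \emph{level} of element $t$, and $\sum_t\omega_t$ the \emph{gain} of the chain.

Translating all $y_t$ and $\beta_t$ by one vector, or all levels by one number, preserves \eqref{eq:chain} and the gain. \emph{Scaling by $\theta$} maps each element to $(\theta y_t,\theta\beta_t,\theta^2a_t)$. It preserves \eqref{eq:chain} and multiplies the gain by $\theta^2$. A chain is \emph{$\eta$-bounded} if $\|y_t\|,\|\beta_t\|\le\eta$ and $a_t\in[0,1]$ for all $t$.

\subsection{Reservoir Model}

Given a $1$-bounded chain indexed by $t=0,\ldots,k$, put
\[
p_t=\big(y_t,\;a_t-\half\|y_t\|^2\big),\qquad b_t=(\beta_t,1).
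\]
Let $\pi_t=b_t^\top(p_{t+1}-p_t)$ for $t<k$, and let $\pi_k=0$. Expanding the squares gives $b_t^\top(p_t-p_u)=a_t-a_u+E_{ut}$ and, for $t<k$, $\pi_t=a_{t+1}-a_t+\omega_t$. Thus \eqref{eq:chain} becomes
\begin{equation}\label{eq:chain2}
0\le b_t^\top(p_t-p_u)\le\pi_u+\cdots+\pi_{t-1}\qquad(u\le t).
\end{equation}
Moreover, $\|p_t\|,\|b_t\|\le\sqrt2$ and $0\le\pi_t\le3$.

The system has one reservoir with content $x_t$, a release $v_t$, and a scalar binary input $z_t$. It starts at $(x_0,s_0)=(1,0)$ and obeys
\begin{subequations}\label{eq:reservoir}
\begin{align}
x_{t+1}&=x_t-v_t,\qquad0\le v_t\le x_t\le1,\\
s_{t+1}&=s_t+(v_t/2-z_t)\,b_t .
\end{align}
\end{subequations}
The reservoir must end empty, so we require $v_k=x_k$. The cost of stage $t$ is
\[
\half\pi_t(x_t-v_t)+(z_t-v_t/2)\,b_t^\top p_t+\varepsilon^{t+1}(v_t+z_t).
\]
The first term is a holding cost. The last term, with a sufficiently small $\varepsilon\in(0,\half]$, breaks ties. We take $\Phi$ to be any polyhedral norm with $5\|s\|\le\Phi(s)\le7\|s\|$. Assumption~\ref{as:main} then holds with $\delta=10$.

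To fit a given $T_1$ and $T$, we place stage $t$ at time $tT_1$. All other timesteps are idle, with no inputs, costs or changes of state.

A full release disturbs the balances, and $z_t=\half$ would cancel the disturbance exactly. The controller sees this option at every future stage, but never at the present one. Condition \eqref{eq:chain2} ensures that no combination of other inputs is cheaper than waiting for it.

\begin{lemma}\label{lem:wait}
Consider a $1$-bounded chain with gain $\kappa$ and at most $T/T_1$ elements. For every $T_C\le T_1$, every run on the associated system has loss at least $\kappa/2-8$.
\end{lemma}

\begin{proof}
Consider the iteration that applies stage $t<k$, and suppose the state is still $(1,0)$. Its window consists of $z_t$ alone. Ignore the $\varepsilon$ terms for now. The plan $v_{t+1}=1$, $z_{t+1}=\half$, with all other inputs zero, costs $\pi_t/2$. We show that it is optimal.

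Every feasible plan has $\sum_{u\ge t}v_u=1$. For $\|\lambda\|\le5$ we have $\Phi(s)\ge\lambda^\top s$, so the plan costs at least
\begin{equation}\label{eq:witness}
\sum_{u\ge t}\Big[\frac{v_u}2\sum_{i=t}^{u-1}\pi_i+\Big(z_u-\frac{v_u}2\Big)b_u^\top(p_u-\lambda)\Big].
\end{equation}

If $z_t=0$, choose $\lambda=p_{t+1}$. The term $u=t$ equals $v_t\pi_t/2$. By \eqref{eq:chain2}, each later term is at least $v_u\pi_t/2$.

If $z_t=1$, choose $\lambda=p_t-(0,\ldots,0,\pi_t)$, which has norm less than $5$. The term $u=t$ equals $\pi_t-v_t\pi_t/2$. By \eqref{eq:chain2}, each later term is at least $-v_u\pi_t/2$.

In both cases the sum is at least $\pi_t/2$, as claimed.

Now restore the $\varepsilon$ terms. For each value of $z_t$, the problem is an LP in epigraph form, whose finitely many vertices do not depend on $\varepsilon$. The plan above incurs an extra cost of $\frac32\varepsilon^{t+2}$. A vertex with $v_t+z_t>0$ incurs at least $\varepsilon^{t+1}(v_t+z_t)$, which is larger for small $\varepsilon$. Hence every optimal solution has $v_t=z_t=0$. One choice of $\varepsilon$ works for all $t<k$.

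By induction, the state remains $(1,0)$ until stage $k$. The cost from then on is nonnegative, by \eqref{eq:witness} with $t=k$ and $\lambda=p_k$. The run therefore costs at least $\half\sum_t\pi_t\ge(\kappa-1)/2$. In contrast, releasing everything at stage $0$ with all $z_t=0$ costs at most $\Phi(b_0/2)+1+\varepsilon<7$.
\end{proof}

\subsection{Construction of Chains with Large Gain}

We increase the gain by sweeping repeatedly along a lattice path and inserting a copy of a given chain at each stop. The copies within a sweep share a range of levels, so their gains add while the level hardly rises.

Call a chain \emph{narrow} if it is $0.01$-bounded. Call a path in $\mathbb Z^m$ \emph{separated} if consecutive vertices are at distance $1$ and all other pairs are at distance at least $\sqrt2$.

\begin{lemma}\label{lem:amplify}
Suppose there is a separated path with $P\ge1$ edges and diameter at most $\Delta$. Suppose also that there is a narrow chain with $k$ elements and gain at least $\kappa\ge5(\Delta-1)$. Then there is a narrow chain with at most $C\Delta^2Pk$ elements and gain at least $\kappa(P+3)/4+\half$.
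\end{lemma}

\begin{proof}
Translate the path so that it starts at the origin. Traverse it $R=\lceil10^4(\Delta+1)^2\rceil$ times, alternating direction, and let $X_0,\ldots,X_{RP}$ be the positions visited. Sweep $n$ consists of visits $nP,\ldots,(n+1)P$. Put $c_n=1+3n/4$. We form a new sequence from the following pieces, in the order of the visits.
\begin{itemize}
\item At a visit $i=nP$, insert the given chain, translated by $X_i$, with levels shifted into $[c_n-1,c_n]$.
\item At a visit $nP<i<(n+1)P$, insert the given chain scaled by $\half$, translated by $X_i$, with levels shifted into $[c_n-\frac14,c_n]$.
\item Between visits $i$ and $i+1$ of sweep $n$, insert one element, called a \emph{link}. With $e=X_{i+1}-X_i$, it is
\[
\big(X_i-0.1e,\;X_{i+1}+0.1e,\;c_n+0.2\big).
\]
\end{itemize}
Write $q_t=\half\|y_t-\beta_t\|^2$. Then $q_t=0.72$ for a link, and $q_t\le0.0002$ within a copy.

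Condition \eqref{eq:chain} holds within each copy. Consider $u<t$ that are not in the same copy. Let $i$ be the visit of $u$, or the visit just before $u$ if $u$ is a link. Let $j$ be the visit of $t$, or the visit just after $t$ if $t$ is a link. Then $j>i$, and $j\ge i+2$ if both are links. Each of $\|y_u-X_i\|$ and $\|\beta_t-X_j\|$ is $0.1$ for a link and at most $0.01$ otherwise.

\emph{Left inequality.} We must show that
\begin{equation}\label{eq:left}
a_u-a_t+q_t\le\half\|y_u-\beta_t\|^2 .
\end{equation}
If $i<nP<j$ for some $n$, then $a_u\le c_{n-1}+0.2$ and $a_t-q_t\ge c_n-0.52$. The left side of \eqref{eq:left} is then negative.

Otherwise, $i$ and $j$ belong to one sweep $n$. If $u$ is in a copy, then $a_u\le c_n$. If $t$ is in a copy, then $a_t\ge c_n-\frac14$; this includes $j=(n+1)P$, since $c_{n+1}-1=c_n-\frac14$. Separation of the path gives the following bounds.
\begin{center}
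\begin{tabular}{ccc}
links among $u,t$&$a_u-a_t+q_t$&$\|y_u-\beta_t\|$\\\hline
none&$\le0.26$&$\ge0.98$\\
one&$\le0.52$&$\ge1.09$\\
two&$=0.72$&$\ge\sqrt2-0.2$
\end{tabular}
\end{center}
In the middle row, the distance is at least $1.1-0.01$ if $j=i+1$, and at least $\sqrt2-0.11$ otherwise. Each row implies \eqref{eq:left}.

\emph{Right inequality.} We must show that
\begin{equation}\label{eq:right}
\half\|y_u-\beta_t\|^2\le\omega_u+\cdots+\omega_{t-1}+q_t .
\end{equation}
Put $l=j-i$. Exactly $l$ links occur among the elements $u,\ldots,t$.

A step into a link has $\omega\ge-\half(0.11)^2$. A step out of a link has $\omega\ge0.72-\half(0.11)^2$. If $t$ is a link, $q_t=0.72$ takes the place of the outgoing step. Each link thus contributes at least $0.707$ to the right side of \eqref{eq:right}.

By \eqref{eq:chain}, any stretch within a copy contributes at least $-0.0002$. We use this for the at most two copies containing $u$ or $t$. Each of the $l-1$ copies strictly between visits $i$ and $j$ contributes at least $\kappa/4$. The right side of \eqref{eq:right} is therefore at least
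\[
0.7\,l+(l-1)\kappa/4 .
\]
If $l=1$, the left side is at most $\half(1.11)^2<0.7$. If $l\ge2$, then $\|X_i-X_j\|\le\min\{l,\Delta\}$ bounds the left side by
\[
\half(l+0.2)(\Delta+0.2)\le0.66\,l+1.1(l-1)(\Delta-1).
\]
Since $\kappa\ge5(\Delta-1)$, inequality \eqref{eq:right} holds. The new sequence is thus a chain.

\emph{Gain and length.} Charge to each sweep its initial copy, its $P-1$ scaled copies and its $P$ links. The total gain is then at least $R(\kappa(P+3)/4+0.7P)$. All levels lie in $[0,1+3R/4]\subset[0,R]$, and all $y_t,\beta_t$ have norm at most $\Delta+1$. Scaling by $R^{-1/2}$ gives a narrow chain with the stated gain. It has $(RP+1)k+RP\le3RPk$ elements.
\end{proof}

\subsection{Lower Bounds on the Loss}

\begin{theorem}\label{thm:lower}
For each $d\ge2$, there is a constant $C$ with the following property. Whenever $T_C\le T_1$ and $T/T_1\ge C$, there is a reservoir system \eqref{eq:reservoir}, satisfying Assumption~\ref{as:main} with $\delta=10$, on which every run of the controller has loss at least
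\[
\frac{(T/T_1)^{\frac{d-1}{d+1}}}{C\log^C(T/T_1)} .
\]
\end{theorem}

\begin{proof}
Let $f(\kappa)$ be the least number of elements in a narrow chain with gain at least $\kappa$. The single element $(0,0,0)$ is a narrow chain with gain zero. Each application of Lemma~\ref{lem:amplify} with $P=\Delta=1$ adds at least $\half$ to the gain. Hence $f$ is finite everywhere, and it is nondecreasing.

For large $\kappa$, let $n=\lfloor\kappa/(10\sqrt m)\rfloor\ge2$. Take a Hamiltonian path of the grid $\{0,\ldots,n-1\}^m$, double all coordinates, and insert the midpoint of every edge. The resulting path is separated. Indeed, two of its vertices at distance one have coordinate sums of different parity, so exactly one of them is a midpoint. The only points of $2\mathbb Z^m$ adjacent to a midpoint are the ends of its edge.

This path has $P=2(n^m-1)$ edges and diameter at most $\Delta=2n\sqrt m\le\kappa/5$. By Lemma~\ref{lem:amplify}, there is $\alpha>0$, depending only on $m$, such that
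\[
f(\alpha\kappa^{m+1})\le C\kappa^{m+2}f(\kappa)
\]
for all large $\kappa$.

Define $F(K)=f(\alpha^{-1/m}K)/K^{(m+2)/m}$. The recursion becomes $F(K^{m+1})\le CF(K)$ for all $K\ge K_0$, where $K_0\ge2$ depends only on $m$. The function $F$ is bounded on $[K_0,K_0^{m+1}]$. Any larger $K$ reaches this interval after at most $\log\log K$ extractions of an $(m+1)$th root. Hence $F(K)\le C\log^CK$, which means that
\[
f(\kappa)\le C\kappa^{(m+2)/m}\log^C\kappa
\]
for large $\kappa$.

There is therefore a narrow chain with at most $T/T_1$ elements and gain at least $(T/T_1)^{m/(m+2)}/(C\log^C(T/T_1))$. Since $m/(m+2)=(d-1)/(d+1)$, Lemma~\ref{lem:wait} proves the theorem.
\end{proof}

We have $T/T_1\le N\le wT/T_1+1$. For fixed $d\ge2$ and bounded $w$, Theorems~\ref{thm:upper} and \ref{thm:lower} thus agree up to polylogarithmic factors. If $d$ may grow slowly with the horizon, a simpler chain makes the loss linear.

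\begin{theorem}\label{thm:linear}
Let $T_C\le T_1\le T$, $n=\lfloor T/T_1\rfloor$, and $d\ge32\ln n+5$. Then there is a reservoir system \eqref{eq:reservoir}, satisfying Assumption~\ref{as:main} with $\delta=10$, on which every run of the controller has loss at least $n/4-9$.
\end{theorem}

\begin{proof}
Let $M\le d-1$ be a positive multiple of $4$ with $M\ge32\ln n$. We construct words $\xi_0,\ldots,\xi_n\in\{\pm1\}^M$ whose pairwise Hamming distances are at least $M/4$, with equality for consecutive words.

Given $\xi_0,\ldots,\xi_t$, flip a uniformly random set of $M/4$ coordinates of $\xi_t$. Consider an earlier word at distance $l\ge M/4$ from $\xi_t$. Let $X$ count the flipped coordinates among the $l$ disagreements. The new distance is $l+M/4-2X$, and $X$ has mean $l/4$. That distance falls below $M/4$ only if $X$ exceeds its mean by more than $l/4\ge M/16$. By Hoeffding's inequality for sampling without replacement \cite{Hoeffding1963}, this has probability at most
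\[
\exp\big(-2(M/16)^2/(M/4)\big)=e^{-M/32}\le1/n .
\]
There are at most $n-1$ earlier words, so a suitable $\xi_{t+1}$ exists.

For $t=0,\ldots,n-1$, set $y_t=\xi_t/\sqrt M$, $\beta_t=\xi_{t+1}/\sqrt M$ and $a_t=0$, padding the vectors with zeros. Then $\omega_t=\half$. Also $E_{ut}=2l/M-\half$, where $l$ is now the distance between $\xi_u$ and $\xi_{t+1}$. Since $M/4\le l\le(t+1-u)M/4$, condition \eqref{eq:chain} holds. This chain is $1$-bounded and has gain $(n-1)/2$, so Lemma~\ref{lem:wait} applies.
\end{proof}

Both lower bounds carry over to continuous bilinear problems whose second stage uses McCormick envelopes, as in \cite{Flamm2019}. Replace the binary constraint by $z_t,z_t'\in[0,1]$ with $z_t+z_t'=1$, and add the cost $25z_tz_t'$. The lower McCormick envelope $\max\{0,z_t+z_t'-1\}$ vanishes, so the second stage is unchanged. The other costs have Lipschitz constant at most $2+7\sqrt2+\varepsilon<12.5$ in $z_t$. Rounding a fractional first-stage $z_t$ to a nearest integer therefore strictly lowers the cost, and the runs are the same as before.

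\section{Conclusion}

For binary inputs coupled through $d$ terminal balances, the error of one split-horizon solve does not depend on the horizon. In closed loop, with fixed $d\ge2$ and bounded $T_1/T_C$, the linear error bound can be improved to the exponent $(d-1)/(d+1)$ and no further. By Lemma~\ref{lem:open}, the second stage is already the tightest convex relaxation. The same lemma shows that rounding the first LP solution and following it loses at most $d\delta$. The growing loss therefore comes from repeatedly preferring a relaxed plan that cannot be carried out.

These are worst-case results. Our examples use designed time-varying data and idle timesteps, and they do not contradict the good performance observed in \cite{Flamm2019}. The upper bound does not cover binary inputs that drive constrained states, or the head-dependent hydro model of that paper.

The logarithmic factors and the dependence on $w$ remain to be determined. It is also open what the exponent is in terms of the total state dimension, since our examples use one reservoir in addition to the $d$ balances.

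\begin{thebibliography}{15}

\bibitem{Flamm2018}
B. Flamm, A. Eichler, J. Warrington, and J. Lygeros, ``Dual dynamic programming for nonlinear control problems over long horizons,'' in \textit{Proc. European Control Conference}, 2018, pp. 471--476.

\bibitem{Flamm2019}
B. Flamm, A. Eichler, J. Warrington, and J. Lygeros, ``Two-stage dual dynamic programming with application to nonlinear hydro scheduling,'' arXiv:1902.08699, 2019.

\bibitem{Aubin1976}
J.-P. Aubin and I. Ekeland, ``Estimates of the duality gap in nonconvex optimization,'' \textit{Mathematics of Operations Research}, vol. 1, no. 3, pp. 225--245, 1976.

\bibitem{Bertsekas1983}
D. P. Bertsekas, G. S. Lauer, N. R. Sandell, and T. A. Posbergh, ``Optimal short-term scheduling of large-scale power systems,'' \textit{IEEE Transactions on Automatic Control}, vol. 28, no. 1, pp. 1--11, 1983.

\bibitem{Singh1994}
S. P. Singh and R. C. Yee, ``An upper bound on the loss from approximate optimal-value functions,'' \textit{Machine Learning}, vol. 16, pp. 227--233, 1994.

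\bibitem{Absi2019}
N. Absi and W. van den Heuvel, ``Worst case analysis of Relax and Fix heuristics for lot-sizing problems,'' \textit{European Journal of Operational Research}, vol. 279, no. 2, pp. 449--458, 2019.

\bibitem{Glomb2022}
L. Glomb, F. Liers, and F. R\"osel, ``A rolling-horizon approach for multi-period optimization,'' \textit{European Journal of Operational Research}, vol. 300, no. 1, pp. 189--206, 2022.

\bibitem{Nurkanovic2026}
A. Nurkanovi\'c, ``Real-time nonlinear mixed-integer model predictive control with horizon-tail relaxations,'' arXiv:2611.09187, 2026.

\bibitem{Kleinberg2014}
J. Kleinberg and S. Oren, ``Time-inconsistent planning: A computational problem in behavioral economics,'' in \textit{Proc. ACM Conference on Economics and Computation}, 2014, pp. 547--564.

\bibitem{Awerbuch2004}
B. Awerbuch and R. Kleinberg, ``Adaptive routing with end-to-end feedback: Distributed learning and geometric approaches,'' in \textit{Proc. ACM Symposium on Theory of Computing}, 2004, pp. 45--53.

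\bibitem{Dudley1974}
R. M. Dudley, ``Metric entropy of some classes of sets with differentiable boundaries,'' \textit{Journal of Approximation Theory}, vol. 10, no. 3, pp. 227--236, 1974.

\bibitem{Cohen2025}
A. Cohen, C. Pohoata, and D. Zakharov, ``Lower bounds for incidences,'' \textit{Inventiones Mathematicae}, 2025.

\bibitem{Pohoata2026}
C. Pohoata, ``The sharp exponent for the minimal distance problem,'' arXiv:2607.20422, 2026.

\bibitem{Logunov2025}
A. Logunov and D. Zakharov, ``A fractal-like configuration of point-line pairs for the minimal distance problem,'' arXiv:2511.10509, 2025.

\bibitem{Hoeffding1963}
W. Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \textit{Journal of the American Statistical Association}, vol. 58, no. 301, pp. 13--30, 1963.

\end{thebibliography}
\end{document}
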